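# The statistical price of controlling for discrete unmeasured confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burauel, Eberhardt and Besserve showed that a causal effect is identifiable under discrete unmeasured confounding when the mechanisms are piecewise affine and the noise terms are Gaussian mixtures. We determine how far this guarantee can be strengthened to a finite-sample one. Suppose the two noise terms have $k$ and $\ell$ components. Then no estimator based on $N$ observations has worst-case error of smaller order than $N^{-1/(2r)}$, where $r$ is one plus the harmonic mean of $k-1$ and $\ell-1$. This holds even for linear mechanisms with known variances. For scalar variables, the rate is attained with unknown piecewise affine mechanisms if each mixture has a common variance and, when $k\neq\ell$, the noise scale is known on the side with fewer components. With arbitrary variances, the exponent is correct up to a factor of four.

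## 1 Introduction

Identifiability says that an observational distribution determines a causal effect. It does not say how many observations are needed to tell that effect apart from confounding. The question matters most when there are no instruments or proxies, and identification rests on the shape of the distribution alone.

Burauel et al. [1] give a result of this kind. In their model, a hidden discrete variable couples two labels. One selects among $k$ Gaussian components for the noise of the cause, and the other among $\ell$ components for the noise of the effect. They prove that $\mathbb E[Y\mid \mathrm{do}(X=x)]$ is identifiable.

In this paper, we show that the cost of estimating it is governed by

$$r=1+\frac{2(k-1)(\ell-1)}{k+\ell-2}. \tag{1.1}$$

We construct two models, with causal slopes $0$ and $\delta$, that cannot be distinguished with fewer than order $\delta^{-2r}$ observations. We then prove a matching stability theorem that allows nonlinear mechanisms. The resulting minimax rates are as follows.

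| $(k,\ell)$ | $(2,2)$ | $(2,3)$ | $(3,5)$ | $(k,k)$ | limit as $\ell\to\infty$ |
|---|---|---|---|---|---|
| rate | $N^{-1/4}$ | $N^{-3/14}$ | $N^{-3/22}$ | $N^{-1/(2k)}$ | $N^{-1/(4k-2)}$ |

By comparison, general mixture theory [3, 4] applies to linear mechanisms with common variances. It sees $k\ell$ components and gives the upper bound $N^{-1/(2k\ell)}$.

**Notations.** We write $a=k-1$, $b=\ell-1$, $K=\min(k,\ell)$ and $K'=\max(k,\ell)$, so that $K\le r<2K-1$. Total variation distance is denoted by $\mathrm{TV}$. For a polynomial $\phi$, $\|\phi\|$ is its largest coefficient in absolute value. The positive constants $c,C$ may change from line to line and depend only on the fixed parameters of the model class.

## 2 Background

**Cause-effect model with discrete confounding.** For scalar variables, the model of [1] is

$$X:=f_X(Z_X),\qquad Y:=f_Y(X,Z_Y),\qquad Z_X=\mu_L+\sigma_L\xi,\qquad Z_Y=\nu_Q+\tau_Q\eta. \tag{2.1}$$

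Here $\xi,\eta$ are standard Gaussian, independent of each other and of the labels $L\in\{1,\dots,k\}$ and $Q\in\{1,\dots,\ell\}$. The labels are independent given a discrete confounder $H$. Every joint law of $(L,Q)$ arises from a confounder with $K$ states, because $H$ can be taken to be one of the labels. For a model $M$, let $P_M$ be the law of $(X,Y)$. The target is

$$\theta_M(x)=\mathbb E[Y\mid\mathrm{do}(X=x)]=\mathbb E f_Y(x,Z_Y).$$

**Identifiability.** Building on Kivva et al. [2], Burauel et al. show that $P_M$ determines $\theta_M$ when the variances are positive and the mechanisms are continuous, piecewise affine and injective in their noise. Our proofs do not use these theorems.

## 3 Limits of discrete deconfounding

### 3.1 General setting

Uniform guarantees call for quantitative versions of the assumptions in [1]. Fix integers $k,\ell\ge2$ and $J\ge0$, and a number $R\ge4K'$.

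**Assumption 3.1.** The means $\mu_i,\nu_j$ lie in $[-R,R]$, and $\sigma_i,\tau_j\in[1/R,R]$. Each value of $L$ and each value of $Q$ has probability at least $1/R$. Components may coincide.

**Assumption 3.2.** Both mechanisms are continuous. The function $f_X$ is affine between at most $J$ breakpoints, and $f_Y$ is affine on each cell of an arrangement of at most $J$ lines. On every piece, $f_X',\partial_zf_Y\in[1/R,R]$ and $|\partial_xf_Y|\le R$. Also $|f_X(0)|,|f_Y(0,0)|\le R$.

The breakpoints and lines are unknown. Taking the mechanisms to be increasing in their noise loses nothing, since the sign of the noise can be reversed. We consider four nested classes.

- $\mathcal M$ contains all models satisfying both assumptions.
- $\mathcal M_{\rm com}$ further requires common, unknown variances: $\sigma_i\equiv\sigma$ and $\tau_j\equiv\tau$.
- $\mathcal M_{\rm cal}$ further requires a known scale on the side with strictly fewer components. This means $\sigma=1$ and $f_X'\equiv1$ if $k<\ell$, and $\tau=1$ and $\partial_zf_Y\equiv1$ if $k>\ell$. If $k=\ell$, then $\mathcal M_{\rm cal}=\mathcal M_{\rm com}$.
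- $\mathcal M_{\rm lin}$ requires $\sigma=\tau=1$, $X=Z_X$ and $Y=\beta X+Z_Y$.

### 3.2 Lower bound

**Theorem 3.3.** *For every sufficiently small $\delta>0$, there are $M_0,M_1\in\mathcal M_{\rm lin}$ with the same law of $X$ and with slopes $0$ and $\delta$, such that*

$$\chi^2(P_{M_1}\,\|\,P_{M_0})\le C\delta^{2r}.$$

*Sketch of the proof (complete in Appendix A.1).* **(1)** We place the component means on a $k\times\ell$ grid, with sides of order $\epsilon^b$ and $\epsilon^a$, and take $\delta\asymp\epsilon^{a+b}$. The Hermite moment of order $(i,j)$ then has size $\epsilon^{bi+aj}$. **(2)** We cancel the moments with $bi+aj<bk+a\ell$. The linearized equations are solvable by an Euler–Jacobi identity, which turns any obstruction into a vanishing sum of squares. **(3)** The implicit function theorem gives an exact solution with positive weights. ∎

**Example.** Let $(k,\ell)=(2,3)$ and $\delta=\epsilon^3/3$. Use the means $(\epsilon^2s,\epsilon t)$ with $s\in\{-1,1\}$ and $t\in\{-1,0,1\}$. Give the two points with $t=0$ probability $1/3$ each. Give the other four probability $(2-st)/24$ in $M_1$ and $(2+st)/24$ in $M_0$. Then each Hermite moment differs by $O(\epsilon^7)=O(\delta^{7/3})$.

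Appending independent standard Gaussian coordinates extends Theorem 3.3 to causes and effects of any dimension.

### 3.3 Stability

Write $\|\theta\|_\infty=\sup_{|x|\le1}|\theta(x)|$; any other fixed bounded interval would serve equally well. Let

$$\bar r=\frac{K(2K'-1)}{K+K'-1}.$$

Then $\bar r=r=k$ when $k=\ell$, and $r\le\bar r<r+1$ in general.

**Theorem 3.4.** *Let $r_*=r$ on $\mathcal M_{\rm cal}$, $r_*=\bar r$ on $\mathcal M_{\rm com}$, and $r_*=4K-2$ on $\mathcal M$. Any two models $M,\tilde M$ in the respective class satisfy*

$$\|\theta_M-\theta_{\tilde M}\|_\infty\le C\,\mathrm{TV}(P_M,P_{\tilde M})^{1/r_*}.$$

*Sketch of the proof (complete in Appendices A.2 and A.3).* **(1)** For linear models with common variances, Gaussian integration by parts gives one inequality for each variable. They depend in opposite ways on the aspect ratio of the grid of means, and eliminating this ratio produces the harmonic mean. For unequal variances we count sign changes instead. **(2)** For nonlinear models, the map between the two latent spaces is affine on some disc of fixed size. A quantitative form of analytic continuation lets us apply the linear result to this affine piece. **(3)** What remains of the map nearly preserves the latent law. Being monotone, it is close to the identity. ∎

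## 4 Minimax estimation

For a class $\mathcal C$ and $N$ independent observations, let

$$\mathcal R_N(\mathcal C)=\inf_{\hat\theta}\sup_{M\in\mathcal C}\mathbb E_M\|\hat\theta-\theta_M\|_\infty.$$

**Theorem 4.1.** *We have*

$$\mathcal R_N(\mathcal M_{\rm lin})\asymp\mathcal R_N(\mathcal M_{\rm cal})\asymp N^{-1/(2r)}.$$

*The lower bound also holds for the two larger classes, which satisfy*

$$\mathcal R_N(\mathcal M_{\rm com})\le CN^{-1/(2\bar r)},\qquad \mathcal R_N(\mathcal M)\le CN^{-1/(8K-4)}.$$

The proof is in Appendix A.4. The upper bounds are attained by fitting a model by minimum distance and reporting its causal effect. The lower bound also holds for the $L^2(P_X)$ error used in [1].

When $k=\ell$ and the variances are common, not knowing the variances or the nonlinear mechanisms therefore costs only a constant factor. The rate is also not determined by the size of the confounder. For $k=2$ a binary confounder suffices, yet $r=3-2/\ell$ increases with every additional component of the outcome noise.

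## 5 Discussion

The closest quantitative results concern Gaussian location mixtures with $n$ components. Heinrich and Kahn [5] found the rate $N^{-1/(4n-2)}$ for the mixing distribution. Wu and Yang [3] found the rate $N^{-1/(2n)}$ for an unknown common variance, and recent work [4, 6] treats a common covariance matrix. In the linear model, $\beta$ is a ratio of two entries of that matrix, which gives the bound $N^{-1/(2k\ell)}$ quoted above. Theorem 4.1 replaces $k\ell$ by a number smaller than $2K$ and allows nonlinear mechanisms. For $k=\ell$, our lower-bound exponent is the one suggested by the univariate construction in [3]. For $k\ne\ell$ it is strictly larger than $K$ and usually not an integer.

Several of our tools come from earlier work. Moment matching with Hermite expansions is standard [3], and testing a mixture against a squared polynomial that vanishes on its atoms goes back to Lindsay [7]. Lemma A.4 adapts the deconvolution argument of Kalai, Moitra and Valiant [8]. Lemma A.5 makes the continuation step of [2] quantitative, using the Bautin ideal idea from work on Bernstein inequalities [9].

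In causal inference, Robins et al. [10] and Bellot [11] study identifiable effects that are discontinuous in the observed law. Feller et al. [12] examine weak separation of mixture components in principal stratification. Saha, Bates and Shah [13] give finite-sample guarantees under categorical confounding, using at least three proxies or treatments.

**Limitations.** The upper bounds concern scalar variables. Their constants are not explicit, and the estimator is not computationally efficient. The exact exponent remains open for $\mathcal M$, and for $\mathcal M_{\rm com}$ when $k\neq\ell$. The hard instances have overlapping components, so they do not conflict with the good performance reported in [1] on simulations with small within-component variance.

## 6 Conclusion

In the classes studied here, discrete confounding can be removed at a polynomial rate, and never uniformly at a rate faster than $N^{-1/4}$. The optimal exponent on $\mathcal M_{\rm cal}$ is set by the harmonic mean in (1.1). Natural next questions are the exact rate with unequal variances and the dependence on the number of affine pieces.

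## Appendix A: Proofs of the main results

### A.1 Proof of Theorem 3.3

**Step 1:** *The grid.* Let

$$S=\{\cos(i\pi/a):0\le i\le a\},\qquad T=\{\cos(j\pi/b):0\le j\le b\},$$

and put $F(u)=\prod_{s\in S}(u-s)$ and $G(v)=\prod_{t\in T}(v-t)$. Define a probability vector on $S\times T$ by

$$w^0_{st}\propto F'(s)^{-2}G'(t)^{-2}.$$

For these Chebyshev nodes, $|F'|$ is the same at all interior nodes and twice as large at $\pm1$, and likewise for $G$. So every marginal probability of $w^0$ is at least $1/(4K'-6)>1/R$.

Give the monomial $u^iv^j$ the weight $bi+aj$, and set

$$W=bk+a\ell=2ab+a+b=r(a+b).$$

Let $\mathcal P$ be spanned by the monomials of weight less than $W$, excluding $v^j$ for $j\ge2\ell$. Let $\mathcal N=\mathcal P\cap F(u)\mathbb R[u]$.

**Lemma A.1.** *Let $f\in\mathcal P$ vanish on $S\times T$.*

*(i) We have $\sum_{s,t}w^0_{st}\,\partial_u\partial_vf(s,t)=0$.*

*(ii) If also $\partial_u\partial_vf=0$ on $S\times T$, and $\sum_sw^0_{st}\,\partial_vf(s,t)=0$ for every $t\in T$, then $f\in\mathcal N$.*

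*Proof.* The coefficient of top degree in Lagrange interpolation gives

$$\sum_{s\in S}\frac{s^i}{F'(s)}=0\quad(0\le i<a),\qquad \sum_{t\in T}\frac{t^j}{G'(t)}=0\quad(0\le j<b). \tag{A.1}$$

Divide $f$ by $F$, and the remainder by $G$. Division does not increase weights. The last remainder has degrees below $k$ and $\ell$ and vanishes on the grid, so it is zero. Thus $f=Ff_1+Gf_2$, where $f_1$ has weight less than $ab+a$ and $f_2$ has weight less than $ab+b$.

Both $g_1=\partial_vf_1$ and $g_2=\partial_uf_2$ have weight less than $ab$. In particular, they have degree less than $a$ in $u$ and less than $b$ in $v$. On the grid,

$$\partial_u\partial_vf=F'g_1+G'g_2.$$

Summing against $w^0$ and using (A.1) proves (i).

For (ii), note that $g_1g_2$ has weight less than $2ab$. Each of its monomials therefore has $i<a$ or $j<b$. Using (A.1), and then $F'g_1+G'g_2=0$, we get

$$0=\sum_{s,t}\frac{g_1(s,t)\,g_2(s,t)}{F'(s)G'(t)}=-\sum_{s,t}\frac{g_1(s,t)^2}{G'(t)^2}.$$

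So $g_1$, and hence $g_2$, vanishes on the grid. By their degrees, both are zero, and $f=F(u)f_1(u)+G(v)f_2(v)$. The last hypothesis now says that $f_2$ vanishes on $T$. Since $f\in\mathcal P$, we have $\deg f_2<\ell$, so $f_2=0$. ∎

**Step 2:** *Matching moments.* For real $\rho,\kappa$, define an operator on polynomials by

$$(\mathcal Tf)(u,v)=\big(e^{\rho\partial_u\partial_v+\rho^2\kappa\partial_v^2/2}f\big)(u,\,v+\rho\kappa u).$$

It fixes polynomials in $u$ alone. When $\kappa=0$, it also fixes polynomials in $v$ alone. For $w,z\in\mathbb R^{S\times T}$ and $d\in\mathbb R^T$, consider the functional

$$\mathcal E(f)=\frac1\rho\sum_{s,t}\Big[w_{st}\,\mathcal Tf(s,t)-(w_{st}+\rho z_{st})\,f(s,t+\rho d_t)\Big].$$

The sum vanishes at $\rho=0$, and also when $f\in\mathcal N$. So $\mathcal E$ is a polynomial map from $(w,z,d,\rho,\kappa)$ to the dual of $\mathcal P/\mathcal N$. At $\rho=\kappa=0$,

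$$\mathcal E(f)=\sum_{s,t}\big[w_{st}\,\partial_u\partial_vf-z_{st}f-w_{st}d_t\,\partial_vf\big](s,t).$$

By Lemma A.1(i), $\sum w^0_{st}\partial_u\partial_vf(s,t)$ depends only on the values of $f\in\mathcal P$ on the grid. Hence $\mathcal E=0$ at $(w^0,z^0,0,0,0)$ for some $z^0$. By Lemma A.1(ii), any $f$ annihilated by all derivatives in $(w,z,d)$ at this point lies in $\mathcal N$. The derivative in $(w,z,d)$ is therefore surjective.

The implicit function theorem gives a solution $(w,z,d)$ of $\mathcal E=0$ that depends smoothly on $(\rho,\kappa)$ near zero. Put $\tilde w=w+\rho z$ and $\tilde t=t+\rho d_t$. Since $1\in\mathcal P$, the vectors $w$ and $\tilde w$ have the same total mass, and we divide both by it. Now fix $\rho>0$ so small that, for all $\kappa\in[0,\rho]$, we have $w,\tilde w\ge w^0/2$, all their marginal probabilities exceed $1/R$, and $|\tilde t-t|\le1/2$.

**Step 3:** *The two models.* Define $\epsilon$ by $\delta=\rho\epsilon^{a+b}$, and take $\kappa=\epsilon^{2b}$.

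- $M_1$ has slope $\delta$, and $(\mu_L,\nu_Q)=(\epsilon^bs,\epsilon^at)$ with probability $w_{st}$.
- $M_0$ has slope $0$, and $(\mu_L,\nu_Q)=(\epsilon^bs,\epsilon^a\tilde t)$ with probability $\tilde w_{st}$.

They have the same law of $X$, because $1,u,\dots,u^a\in\mathcal P$. With $x'=\epsilon^bx$ and $y'=\epsilon^ay$,

$$\mathbb E_1e^{xX+yY-(x^2+y^2)/2}=\sum_{s,t}w_{st}\exp\Big(x's+y'(t+\rho\kappa s)+\rho x'y'+\tfrac12\rho^2\kappa y'^2\Big).$$

Under $M_0$, the same expectation equals $\sum\tilde w_{st}e^{x's+y'\tilde t}$. Let $\mathrm{He}_i$ be the monic Hermite polynomials. Comparing coefficients gives

$$(\mathbb E_1-\mathbb E_0)\big[\mathrm{He}_i(X)\mathrm{He}_j(Y)\big]=\epsilon^{bi+aj}m_{ij},\qquad m_{ij}=\sum_{s,t}\big[w_{st}\,\mathcal T(u^iv^j)(s,t)-\tilde w_{st}\,s^i\tilde t^{\,j}\big].$$

We use three facts about these numbers.

1. If $u^iv^j\in\mathcal P$, then $m_{ij}=0$.
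2. The finitely many other monomials of weight less than $W$ are $v^j$ with $j\ge2\ell$. At $\kappa=0$, the laws of $t$ and $\tilde t$ have at most $\ell$ atoms each and share their moments up to order $2\ell-1$, so they coincide. Smoothness gives $m_{0j}=O(\kappa)$. These monomials thus contribute $O(\epsilon^{2a\ell+2b})=O(\epsilon^W)$.
3. Both generating functions are bounded by $Ce^{C(|x'|^2+|y'|^2)}$ on $\mathbb C^2$. Cauchy's estimate with radii $\sqrt i$ and $\sqrt j$ gives $|m_{ij}|\le C^{i+j+1}\sqrt{i!\,j!}$ for all $i,j$.

Let $p_0,p_1$ be the two densities and $\varphi$ the standard Gaussian density on $\mathbb R^2$. The model $M_0$ has a mean in each quadrant, with weight bounded below, so $p_0\ge c\varphi$. For small $\delta$, both $p_i/\varphi$ lie in $L^2(\varphi)$. Parseval's identity then gives

$$\chi^2(P_{M_1}\|P_{M_0})\le C\int\frac{(p_1-p_0)^2}{\varphi}=C\sum_{i,j}\frac{\epsilon^{2(bi+aj)}m_{ij}^2}{i!\,j!}\le C\epsilon^{2W}\le C\delta^{2r}.\qquad∎$$

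### A.2 Stability of linear models

In this section, a linear model is $X=Z_X$, $Y=\beta X+Z_Y$, with $|\beta|\le R$ and noise satisfying Assumption 3.1. The constant $R$ may be larger than before. We write $U=\mu_L$ and $V=\nu_Q$.

**Proposition A.2.** *Consider two linear models with densities $p,\tilde p$ and slopes $\beta,0$. Let $\delta=|\beta|$ and $\Delta=\int_{\mathbb R^2}|p-\tilde p|(z)\,e^{2|z|}\,dz$.*

*(a) We always have $\delta^{4K-2}\le C\Delta$.*

*(b) If each model has common variances, then $\delta^{\bar r}\le C\Delta$.*

*(c) If, in addition, $k\le\ell$ and $\sigma=\tilde\sigma$, or $\ell\le k$ and $\tau=\tilde\tau$, then $\delta^r\le C\Delta$.*

We write $m(\phi)=\int\phi\,dm$.

**Lemma A.3.** *Let $m$ be a probability measure on $\mathbb R$ with finite moments, let $F$ be monic of degree $n$ with real roots, and let $0<h\le1$ and $\gamma\ge0$. Suppose that*

$$|m(\phi')|\le C_0h^{-1}m(|\phi|)+\gamma \tag{A.2}$$

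*for $\phi=F^{(j-1)}F^{(j)}$, $j=1,\dots,n$. Then, for independent $u,u'\sim m$,*

$$h^n\big(\mathbb E(h+|u-u'|)^{2n}\big)^{1/2}\le C\big(m(F^2)+h^2\gamma\big),$$

*where $C$ depends only on $n$ and $C_0$.*

*Proof.* Put $x_j=h^j\|F^{(j)}\|_{L^2(m)}$ and $x_*=\max_jx_j>0$. We have $\phi'=(F^{(j)})^2+F^{(j-1)}F^{(j+1)}$. So (A.2) and Cauchy–Schwarz give

$$x_j^2\le x_{j-1}x_{j+1}+C_0x_{j-1}x_j+h^{2j}\gamma\le(1+C_0)\,x_{j-1}x_*+h^2\gamma.$$

If $(x_0^2+h^2\gamma)/x_*^2$ were below a small enough constant, induction would give $x_j<x_*$ for every $j$, which is impossible. Hence $x_*^2\le C(x_0^2+h^2\gamma)$.

By Taylor's formula, $\mathbb E|F(u+\mathrm ih)|^2\le Cx_*^2$. For each real root $s$,

$$|u+\mathrm ih-s|\,|u'+\mathrm ih-s|\ge h\max(h,|u-u'|/2)\ge h(h+|u-u'|)/3.$$

Multiply over the roots, square, and take expectations. ∎

*Proof of Proposition A.2(b) and (c).* Assume $\delta>0$.

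**Step 1:** *Normalization.* We use only that the moments of degree at most $2K'$ differ by at most $C\Delta$. This property survives bounded affine changes of variables. Replacing $Y$ by $Y-\beta X$ exchanges the roles of the two models, so we may assume $\tilde\tau\le\tau$. Changing the sign of $Y$, we may assume $\beta=\delta$. Finally, translate so that $0$ is a value of $\tilde U$ and a value of $\tilde V$.

Let $e_1$ be $\delta$ plus the diameter of the set of all values of $U$ and $\tilde U$. Define $e_2$ in the same way from $V$ and $\tilde V$. Then

$$|U|,|\tilde U|\le e_1,\qquad |V|,|\tilde V|\le e_2,\qquad \delta\le e_1,e_2\le C.$$

For a polynomial $\phi$, let $\phi^{[s]}=e^{-s^2\partial^2/2}\phi$, so that $\mathbb E\,\phi^{[s]}(u+s\xi)=\phi(u)$.

**Step 2:** *The cause.* Let $s=\min(\sigma,\tilde\sigma)$. Write $X$ as $X^\circ$ plus independent $N(0,s^2)$ noise, where $X^\circ$ is $U$ plus independent $N(0,\sigma^2-s^2)$ noise. Do the same in the other model. Let $m_1,m_0$ be the laws of $X^\circ,\tilde X^\circ$, and let $m=(m_0+m_1)/2$. Testing against $\phi^{[s]}(x)$ gives

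$$|m_1(\phi)-m_0(\phi)|\le C\Delta\|\phi\|\qquad(\deg\phi\le2k). \tag{A.3}$$

Gaussian integration by parts gives

$$\mathbb E[\phi^{[s]}(X)Y]=\mathbb E[\phi(X^\circ)(V+\delta U)]+\delta\sigma^2m_1(\phi'),\qquad \mathbb E[\phi^{[s]}(\tilde X)\tilde Y]=\mathbb E[\phi(\tilde X^\circ)\tilde V].$$

If $\deg\phi<2k$ and $\|\phi\|\le C$, these differ by at most $C\Delta$. Together with (A.3), this proves (A.2) with $h=h_1:=\delta/e_2$ and $\gamma=C\Delta/\delta$.

Let $F(u)=\prod_i(u-\mu_i)$ and $\tilde F(u)=\prod_i(u-\tilde\mu_i)$. At least one of $m_1(F^2)$ and $m_0(\tilde F^2)$ is zero. By (A.3), at least one of $m(F^2)$ and $m(\tilde F^2)$ is therefore at most $C\Delta$. If $\sigma=\tilde\sigma$, both of the former are zero. Since $\|F^2-\tilde F^2\|\le Ce_1$, we then get the stronger bound

$$2m(F^2)\le m_0(F^2)+m_1(\tilde F^2)=(m_0-m_1)(F^2-\tilde F^2)\le C\Delta e_1.$$

Two independent draws from $m$ are at least $e_1-\delta$ apart with probability at least $c$. Indeed, they may come from the two extreme components, with any Gaussian noise pointing outwards. Also $h_1\ge c\delta$. Setting $\Lambda_1=h_1(h_1+e_1)$, Lemma A.3 gives

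$$\Lambda_1^k\le C\Delta\,(\omega+h_1^2/\delta),$$

where $\omega=1$ in general and $\omega=e_1$ if $\sigma=\tilde\sigma$. Now $h_1^2\le\Lambda_1$ and $e_1\le C\Lambda_1/\delta$. It follows that

$$\min(\Lambda_1^k,\ \delta\Lambda_1^{k-1})\le C\Delta,\qquad\text{and}\qquad \delta\Lambda_1^{k-1}\le C\Delta\ \text{ if }\sigma=\tilde\sigma. \tag{A.4}$$

**Step 3:** *The effect.* Remove independent $N(0,\tilde\tau^2)$ noise from both outcomes. This leaves

$$Y^\circ=\delta X+V+\sqrt{\tau^2-\tilde\tau^2}\,\eta',\qquad \tilde Y^\circ=\tilde V,$$

where $\eta'$ is an independent standard Gaussian. For polynomials $\psi$ of degree at most $2\ell$,

$$|\mathbb E\psi(X,Y^\circ)-\mathbb E\psi(\tilde X,\tilde V)|\le C\Delta\|\psi\|. \tag{A.5}$$

Now let $m_1,m_0$ be the laws of $Y^\circ,\tilde V$, and let $m$ be their average. We have

$$\mathbb E[X\phi(Y^\circ)]=\mathbb E[U\phi(Y^\circ)]+\delta\sigma^2m_1(\phi'),\qquad \mathbb E[\tilde X\phi(\tilde V)]=\mathbb E[\tilde U\phi(\tilde V)].$$

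So (A.5) gives (A.2) with $h=h_2:=\delta/e_1$ and $\gamma=C\Delta/\delta$.

Let $G(v)=\prod_j(v-\nu_j)$ and $\tilde G(v)=\prod_j(v-\tilde\nu_j)$. Since $m_0(\tilde G^2)=0$, we have $m(\tilde G^2)\le C\Delta$. If $\tau=\tilde\tau$, apply (A.5) to

$$\psi(x,y)=\tilde G(y)^2-G(y-\delta x)^2,\qquad \|\psi\|\le Ce_2.$$

Its expectation is $m_1(\tilde G^2)$ in the first model and nonpositive in the second. Thus $m(\tilde G^2)\le C\Delta e_2$ in this case.

Given the labels, $Y^\circ-V$ takes each sign with probability at least $c$. So two draws from $m$ are at least $e_2-\delta$ apart with probability at least $c$. With $\Lambda_2=h_2(h_2+e_2)$, the argument of Step 2 gives

$$\min(\Lambda_2^\ell,\ \delta\Lambda_2^{\ell-1})\le C\Delta,\qquad\text{and}\qquad\delta\Lambda_2^{\ell-1}\le C\Delta\ \text{ if }\tau=\tilde\tau. \tag{A.6}$$

**Step 4:** *Eliminating the aspect ratio.* We have

$$\Lambda_1\Lambda_2\ge\frac{\delta e_1}{e_2}\cdot\frac{\delta e_2}{e_1}=\delta^2.$$

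Since (A.4) and (A.6) are symmetric, assume $k\le\ell$. For any $x\in[1,2]$, one of two cases holds.

- If $\Lambda_1\ge\delta^x$, then $\Delta\ge c\delta^{xk}$. When $\sigma=\tilde\sigma$, we also have $\Delta\ge c\delta^{1+xa}$.
- If $\Lambda_2\ge\delta^{2-x}$, then $\Delta\ge c\delta^{1+(2-x)b}$.

The choice $x=(2\ell-1)/(k+\ell-1)$ gives $xk=1+(2-x)b=\bar r$, which proves (b). The choice $x=2b/(a+b)$ gives $1+xa=1+(2-x)b=r$, which proves (c). ∎

For (a), we use the following result of [8]: a nontrivial linear combination of $n$ univariate Gaussian densities with distinct variances has at most $2n-2$ zeros. Sign changes survive small perturbations, so with arbitrary variances there are at most $2n-2$ sign changes.

**Lemma A.4.** *Let $g$ and $\tilde g$ each be a linear combination of $n$ Gaussian densities, with coefficients and variances in $[1/C_0,C_0]$ and means in $[-C_0,C_0]$. Suppose every mean of $g$ is at distance at least $\gamma>0$ from every mean of $\tilde g$. Then some moment of $g-\tilde g$ of order at most $4n-2$ has absolute value at least $c\gamma^{4n-2}$, where $c$ depends only on $n$ and $C_0$.*

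*Proof.* Let $h=c_1\gamma$ for a small constant $c_1$. Subtract the same amount from all $2n$ variances so that the smallest becomes $h^2$. This acts on the moments by a bounded triangular linear map, so it suffices to prove the claim for the new functions.

Let $I$ be the interval of radius $h$ around the mean of a narrowest component. On $I$, the function containing that component is at least $c/h$. The other is at most $C/\gamma$, because a Gaussian density is at most $1/d$ at distance $d$ from its mean. So $|g-\tilde g|\ge c/h$ on $I$ when $c_1$ is small.

Choose $\phi$ of degree at most $4n-2$ with $\|\phi\|=1$ and $\phi\,(g-\tilde g)\ge0$ everywhere. Rescaling and equivalence of norms give $\int_I|\phi|\ge ch^{4n-1}$. Hence $\int\phi\,(g-\tilde g)\ge ch^{4n-2}$. ∎

*Proof of Proposition A.2(a).* For $t\in[0,1]$, the function $x\mapsto\int e^{ty}p(x,y)\,dy$ is a combination of $k$ Gaussians, with coefficients in $[c,C]$ and means $\mu_i+t\beta\sigma_i^2$. For $\tilde p$, the means are $\tilde\mu_j$. Each of the $k^2$ conditions $|\mu_i+t\beta\sigma_i^2-\tilde\mu_j|<c_2\delta$ excludes an interval of $t$ of length at most $Cc_2$. For small $c_2$, some $t$ avoids all of them. Lemma A.4 then gives $\Delta\ge c\delta^{4k-2}$.

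Similarly, for $x\in[0,1]$, the functions $p(x,\cdot)$ and $\tilde p(x,\cdot)$ are combinations of $\ell$ Gaussians with coefficients in $[c,C]$. Their means are $\nu_j+\beta x$ and $\tilde\nu_j$. These two sets are $c\delta$ apart for all $x$ in a set of measure at least $1/2$. Apply Lemma A.4 and integrate over that set to get $\Delta\ge c\delta^{4\ell-2}$. ∎

### A.3 Proof of Theorem 3.4

**Lemma A.5.** *Let $g_\vartheta$ be a linear combination of a fixed number of Gaussian densities on $\mathbb R^2$. Suppose the vector $\vartheta$ of coefficients, means and positive definite covariances ranges over a compact set. For every disc $B$, there is a $C$ such that, for all $\vartheta$,*

$$\int_{\mathbb R^2}|g_\vartheta|\,e^{2|z|}\le C\int_B|g_\vartheta|.$$

*Proof.* Let $\mathcal H$ be the Hilbert space with norm

$$\|g\|_{\mathcal H}^2=\int|g(z)|^2e^{6|z|}\,dz+\int|\hat g(\zeta)|^2e^{|\zeta|}\,d\zeta,$$

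where $\hat g$ is the Fourier transform. Its elements are real analytic, and $\int|g|e^{2|z|}\le C\|g\|_{\mathcal H}$.

If the claim fails, there are $\vartheta_n\to\vartheta_*$ such that $u_n=g_{\vartheta_n}/\|g_{\vartheta_n}\|_{\mathcal H}$ satisfies $\int_B|u_n|\to0$. Every weak limit point of $u_n$ vanishes on $B$, and hence everywhere. So $u_n\to0$ weakly.

For $v\in\mathcal H$, the function $\vartheta\mapsto\langle g_\vartheta,v\rangle$ is analytic near $\vartheta_*$. This is because $g_\vartheta$ and $\hat g_\vartheta$ keep uniform Gaussian decay for nearby complex parameters. The ring of convergent power series at $\vartheta_*$ is Noetherian. So the ideal generated by all these germs is generated by those of finitely many vectors $v_1,\dots,v_q$. For every $v$, therefore,

$$|\langle u_n,v\rangle|\le C_v\max_i|\langle u_n,v_i\rangle|\quad\text{for all large }n.$$

Put $\epsilon_n=1/n+\max_i|\langle u_n,v_i\rangle|$, which tends to zero. The sequence $u_n/\epsilon_n$ is weakly bounded, so it is bounded by the uniform boundedness principle. This contradicts $\|u_n\|_{\mathcal H}=1$. ∎

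Let $D=\mathrm{TV}(P_M,P_{\tilde M})$ and $Z=(Z_X,Z_Y)$. As in [1], put $\Psi(z)=(f_X(z_1),f_Y(f_X(z_1),z_2))$. Let $\Phi=\tilde\Psi^{-1}\circ\Psi$, so that the laws of $\Phi(Z)$ and $\tilde Z$ are at total variation distance $D$.

Call a bijection $\Gamma(z)=(\Gamma_1(z_1),\Gamma_2(z_1,z_2))$ *regular* if each $\Gamma_i$ increases in $z_i$, both $\Gamma$ and $\Gamma^{-1}$ are $C$-Lipschitz, and $|\Gamma(0)|\le C$. The maps $\Psi$ and $\tilde\Psi$ are regular. Inverses and compositions of regular maps are regular, with a larger constant.

**Step 1:** *One affine piece.* The map $\Phi^{-1}$ is affine on each cell of an arrangement of at most $C$ lines. For small $c$, the $c$-neighborhoods of these lines cannot cover the unit disc. So $\Phi^{-1}$ agrees with an affine map $A^{-1}$ on a disc $B$ taken from a fixed finite list. This map is regular and has the form

$$A(z)=(tz_1+b_1,\ dz_1+sz_2+b_2).$$

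On $B$, the densities of $\Phi(Z)$ and $A(Z)$ agree. Lemma A.5 therefore gives

$$\int|p_{A(Z)}-p_{\tilde Z}|\,e^{2|z|}\le CD. \tag{A.7}$$

Now $A(Z)$ and $\tilde Z$ are linear models with slopes $d/t$ and $0$. They have common variances if $M$ and $\tilde M$ do. In $\mathcal M_{\rm cal}$, we have $t=1$ when $k<\ell$, $s=1$ when $k>\ell$, and $\bar r=r$ when $k=\ell$. In every case, Proposition A.2 yields

$$|d|\le CD^{1/r_*}. \tag{A.8}$$

**Step 2:** *The other pieces.* The map $\Gamma=A^{-1}\circ\Phi$ is regular. By (A.7) and the triangle inequality, there is a $D'\le CD$ such that

$$|P(Z\in\Gamma(E))-P(Z\in E)|\le D'\quad\text{for all Borel sets }E. \tag{A.9}$$

Taking half-planes shows that $Z_X$ lies between any $z_1$ and $\Gamma_1(z_1)$ with probability at most $D'$. From now on, let $|z_1|\le C$. The density of $Z_X$ is bounded below on bounded sets, so $|\Gamma_1(z_1)-z_1|\le CD$.

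Fix $z_2$ and let $h=\min(1,|\Gamma_2(z)-z_2|)$. Take $I=[z_1,z_1+ch]$ and $E=I\times(-\infty,z_2]$. For small $c$, the Lipschitz bound and monotonicity give

$$\Gamma(E)\supset\Gamma_1(I)\times(-\infty,z_2+h/2]\quad\text{if }\Gamma_2(z)>z_2,$$

$$\Gamma(E)\subset\Gamma_1(I)\times(-\infty,z_2-h/2]\quad\text{if }\Gamma_2(z)<z_2.$$

Moreover, $P(Z_X\in I\,\triangle\,\Gamma_1(I))\le2D'$. By (A.9), a rectangle with sides $ch$ and $h/2$ and a corner at $z$ thus has probability at most $3D'$.

On that rectangle, the density of $Z$ is at least $ce^{-C|z_2|}p_{Z_Y}(z_2)$. Hence

$$h^2\le CD\,e^{C|z_2|}/p_{Z_Y}(z_2).$$

Regularity gives $|\Gamma_2(z)-z_2|\le C(1+|z_2|)h$. Integrating over $z_2$, we obtain

$$\mathbb E\,|\Gamma(z_1,Z_Y)-(z_1,Z_Y)|\le CD+C\sqrt D\int e^{C|z_2|}\sqrt{p_{Z_Y}(z_2)}\,dz_2\le C\sqrt D. \tag{A.10}$$

**Step 3:** *The causal effect.* Let $|x|\le1$ and $z_1=f_X^{-1}(x)$, so that $|z_1|\le C$. The identity $\Psi=\tilde\Psi\circ\Phi$ gives

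$$\theta_M(x)=\mathbb E\,\tilde f_Y\big(x,\Phi_2(z_1,Z_Y)\big).$$

Since $\Phi=A\circ\Gamma$, the bounds (A.8) and (A.10) give

$$\mathbb E\,|\Phi_2(z_1,Z_Y)-A_2(Z)|\le C\sqrt D+|d|\,\mathbb E|z_1-Z_X|\le CD^{1/r_*},$$

where we used $r_*\ge2$ and $D\le1$. Finally, $\tilde f_Y(x,\cdot)$ is $R$-Lipschitz and bounded by $C(1+|\cdot|)$. So (A.7) gives

$$|\mathbb E\,\tilde f_Y(x,A_2(Z))-\theta_{\tilde M}(x)|\le CD.$$

The last three displays prove the theorem. ∎

### A.4 Proof of Theorem 4.1

**Step 1:** *Lower bound.* Apply Theorem 3.3 with $\delta=cN^{-1/(2r)}$. The $N$-fold products have $\chi^2$ divergence at most $e^{CN\delta^{2r}}-1$. For small $c$, their total variation distance is therefore at most $1/2$.

The difference $\theta_{M_1}-\theta_{M_0}$ is affine with slope $\delta$. Its norm is at least $\delta$, both in $\|\cdot\|_\infty$ and, because $\operatorname{Var}X\ge1$, in $L^2(P_X)$. By Le Cam's two-point inequality, every estimator has risk at least $\delta/4$ under one of the two models.

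**Step 2:** *Upper bound.* A model is described by finitely many real parameters. The map $\Psi$, its inverse and its Jacobian are semialgebraic in these parameters and the argument. So the densities $p_M$ form a family definable in the real field with exponentiation. This structure is o-minimal [14], and definable families of sets in an o-minimal structure have finite VC dimension [15]. The collection $\mathcal Y$ of all sets $\{p_M>p_{M'}\}$ therefore has finite VC dimension.

Let $\hat P_N$ be the empirical law. Following Yatracos's minimum distance method [16], choose $\hat M$ in the class to minimize

$$\sup_{E\in\mathcal Y}|P_{\hat M}(E)-\hat P_N(E)|$$

to within $1/N$. Working with a countable subclass that is dense in total variation makes this choice measurable. Within the class, the supremum distance over $\mathcal Y$ equals total variation distance. The uniform deviation bound for VC classes [16] then gives

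$$\mathbb E\,\mathrm{TV}(P_{\hat M},P_M)\le2\,\mathbb E\sup_{E\in\mathcal Y}|\hat P_N(E)-P_M(E)|+\frac1N\le\frac C{\sqrt N}.$$

By Theorem 3.4 and Jensen's inequality, $\mathbb E\|\theta_{\hat M}-\theta_M\|_\infty\le CN^{-1/(2r_*)}$. ∎
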